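\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tm}{\widetilde m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the Oracle Complexity of Restricted Strongly Convex Functions of the Form $h(Ax)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many evaluations of $f$ and $\nabla f$ a deterministic method needs to minimize $f(x)=h(Ax)$ when the matrix $A$ is unknown. Suppose that $h$ is smooth and strongly convex with condition number at most $\kappa$, where $\kappa\geq2$, that $A$ has full row rank $m$, and that $AA^T$ has condition number at most $\chi$. Up to factors polylogarithmic in $m$ and $\kappa$, the worst-case cost of reducing the objective gap by the factor $e^{-\ell}$, $\ell\geq1$, is
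$$\min\big\{\sqrt{\kappa\chi}\,\ell,\ \ m\ell,\ \ m+\sqrt{m\kappa\ell}+\sqrt\kappa\,\ell\big\}.$$
In particular, no deterministic method achieves $m+\sqrt\kappa\,\ell$ up to such factors, although about $m$ evaluations suffice for quadratics and about $\sqrt\kappa\,\ell$ suffice when $A$ is known.
\end{abstract}

\section{Introduction}
The speed of the Cauchy algorithm, or gradient descent with exact line search, is governed by a condition number. Let $\cF_{\mu,L}(\RR^m)$ be the class of differentiable functions $h$ with
$$\|\nabla h(y)-\nabla h(z)\|\leq L\|y-z\|,\qquad \langle\nabla h(y)-\nabla h(z),y-z\rangle\geq\mu\|y-z\|^2,\qquad\forall y,z\in\RR^m.$$
De Klerk, Glineur and Taylor \cite{KGT} proved that on this class each iteration multiplies the objective gap by at most $\big(\frac{L-\mu}{L+\mu}\big)^2$. Zhang \cite{Zhang} turned to the functions $f(x)=h(Ax)$, which are restricted strongly convex and have two condition numbers, one for $h$ and one for $A$. For $\kappa\geq1$ and $1\leq\chi\leq\infty$, let $\cC(m,\kappa,\chi)$ consist of all functions
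$$f(x)=h(Ax),\qquad h\in\cF_{1/\kappa,1}(\RR^m),\qquad A\in\RR^{m\times n}\text{ of rank }m,\qquad\chi^{-1}I\preceq AA^T\preceq I,$$
where $n\geq m$ is arbitrary. The two upper bounds only fix the scale. We write $f_*=\min f$.

\begin{theorem}[\cite{Zhang}]\label{thm:zhang}
For $f\in\cC(m,\kappa,\chi)$ with $\chi<\infty$, the iterates of the Cauchy algorithm obey
$$f(x_{i+1})-f_*\leq\left(\frac{2\chi-1-1/\kappa}{2\chi-1+1/\kappa}\right)^2(f(x_i)-f_*).$$
\end{theorem}

The factor can be lowered to $\big(\frac{\kappa\chi-1}{\kappa\chi+1}\big)^2$ by applying \cite{KGT} on the affine space $x_0+\ran A^T$, which contains the iterates. Either way, the two condition numbers multiply. Yet $\chi$ reflects only a choice of coordinates. If $A$ is known, Nesterov's method \cite{Nesterov} applied to $h$ reduces the gap by $e^{-\ell}$ in $O(\sqrt\kappa\,\ell)$ steps. If $A$ is unknown but $h$ is quadratic, conjugate gradients terminate in $m$ steps. It is natural to guess that about $m+\sqrt\kappa\,\ell$ evaluations always suffice: $m$ to learn the coordinates, and $\sqrt\kappa\,\ell$ to optimize in them. We show that this guess is false for deterministic methods, and we find the correct order.

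An oracle call at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{method} is deterministic and computes in exact arithmetic. It knows $n,m,\kappa,\chi,\ell$ and the starting point $x_0$, but neither $h$ nor $A$, and it may query any points. Let $N(m,\kappa,\chi,\ell)$ be the least number of calls within which some method, for every $f\in\cC(m,\kappa,\chi)$, queries a point $x$ with
$$f(x)-f_*\leq e^{-\ell}(f(x_0)-f_*).$$
Allowing an output that has not been queried changes $N$ by at most one. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m\geq1$, $\kappa\geq2$, $1\leq\chi\leq\infty$ and $\ell\geq1$,
$$\frac{c\,\Psi}{\ln^{3/2}(2m)}\leq N(m,\kappa,\chi,\ell)\leq C\,\Psi\ln(m\kappa),$$
where
\begin{equation}\label{Psi}
\Psi=\min\Big\{\sqrt{\kappa\chi}\,\ell,\ \ m\ell,\ \ m+\sqrt{m\kappa\ell}+\sqrt\kappa\,\ell\Big\}.
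\end{equation}
The lower bound holds already for $n=m$.
\end{theorem}

The logarithmic factors do not involve $\chi$, $n$ or the accuracy. The first entry of \eqref{Psi} is attained by Nesterov's method, and the second by a cutting-plane method. The third is attained by Algorithm \ref{alg}, which runs short epochs of Nesterov's method in a metric $B$ and makes one rank-one change to $B$ per epoch. In it, $B^+$ is the pseudoinverse and
$$a(p,p')=\frac{\nabla f(p')-\nabla f(p)}{\langle\nabla f(p')-\nabla f(p),p'-p\rangle^{1/2}}$$
is the \emph{secant vector} of two points.

\begin{algorithm}[htb]
\caption{The accelerated gradient method with a learned metric}\label{alg}
\begin{tabbing}
\textbf{Input:} $x_0\in\RR^n$ and an integer $K\geq1$. Set $x=x_0$ and $B=0$, and repeat the following epoch.\\
1: $p_0=z_0=x$;\\
2: \textbf{for} $i=0,\dots,K-1$ \textbf{do}\\
3: \quad $v_i=(i\,p_i+2z_i)/(i+2)$; \ $g_i=\nabla f(v_i)$;\\
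4: \quad \textbf{if} $g_i\notin\ran B$, call \textsc{Enlarge}$(g_i)$ and abort the epoch;\\
5: \quad $p_{i+1}=v_i-B^+g_i$; \ $z_{i+1}=z_i-\frac{i+1}{2}B^+g_i$;\\
6: \quad \textbf{if} $f(p_{i+1})>f(v_i)-\frac12g_i^TB^+g_i$, call \textsc{Enlarge}$(a(v_i,p_{i+1}))$ and abort the epoch;\\
7: \textbf{end for}\\
8: $x=p_K$; \ $\bar g=\frac{2}{K(K+1)}\sum_{i<K}(i+1)g_i$; \ stop if $\bar g=0$;\\
9: $B=B-\bar g\bar g^T/(2\bar g^TB^+\bar g)$.\\[4pt]
\textsc{Enlarge}$(d)$: if $d\notin\ran B$, first replace $d$ by $a(x,x+s)$, where $s=d-BB^+d$.\\
\qquad In either case, set $B=B+2dd^T$.
\end{tabbing}
\vspace{-10pt}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f(x)=h(Ax)$, where $h\in\cF_{\mu,L}(\RR^m)$ and $A$ is any matrix of full row rank. Put $\kappa=L/\mu$ and $\tm=m\log_2(2\kappa)$. An epoch of Algorithm \ref{alg} makes at most $2K+1$ oracle calls. The algorithm stops only at a minimizer, and after $t\geq6\tm$ epochs, aborted ones included,
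\begin{equation}\label{rate}
f(x)-f_*\leq\Big(1+\frac{K^2}{768\kappa}\Big)^{-t/24}(f(x_0)-f_*).
\end{equation}
With $K=\lceil(\kappa\min\{1,\ell/\tm\})^{1/2}\rceil$, it reduces the gap by $e^{-\ell}$ in $O(\tm+\sqrt{\tm\kappa\ell}+\sqrt\kappa\,\ell)$ calls.
\end{theorem}

For $\chi=1$, Theorem \ref{thm:main} gives back, up to logarithms, the order $\min\{m,\sqrt\kappa\}\,\ell$ of Nemirovsky and Yudin \cite[Chapter 7]{NY}. Exact bounds are known in that case when the dimension is large compared with the number of calls \cite{DT}. Bousselmi, Hendrickx and Glineur \cite{BHG} study the fixed-step gradient method on $h(Ax)$. Salim et al.\ \cite{Salim} separate two condition numbers for affinely constrained problems, but their methods may multiply by the matrix.

The closest work on unknown coordinates concerns quasi-Newton methods and learned preconditioners. Jin, Jiang and Mokhtari \cite{JJM} prove global rates for BFGS. By affine invariance, their linear rates apply with $\kappa$ in place of $\kappa\chi$, after a transient that depends on $A$, but these rates are not accelerated. The methods of \cite{KPSH,GCYU} compete with the best preconditioned gradient method, again at the unaccelerated rate. The accelerated quasi-Newton method of \cite{JM} gains over Nesterov's method by using a Lipschitz Hessian, which we do not assume. The term $\sqrt{m\kappa\ell}$ appears in none of these works. Our main contribution is to show that it is both attainable and necessary.

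One consequence is that learning a preconditioner can be useless in the worst case, even in runs much longer than the dimension.

\begin{corollary}\label{cor}
Let $\kappa\geq2$ and $\ell\geq1$. If $1\leq\chi\leq m/\ell$ and $\kappa\chi\leq m^2$, then Nesterov's method without preconditioning is optimal among deterministic methods up to a factor $O(\ln^{3/2}(2m))$. In particular, for $m\geq2$, $\kappa=m^{4/3}$, $\chi=m^{2/3}$ and $\ell=m^{1/3}$,
$$N(m,\kappa,\chi,\ell)\geq\frac{c\,m^{4/3}}{\ln^{3/2}(2m)},\qquad\text{whereas}\qquad m+\sqrt\kappa\,\ell=2m.$$
\end{corollary}

Our hard function is built from the queries of the method. We leave open whether randomized methods obey the same lower bound, and what the exact logarithmic factors are.

\section{Proof}
The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. We write $\|v\|_R^2=v^TRv$. Inequalities for the Hessian of a $C^{1,1}$ function are meant almost everywhere. We use the standard fact that, if $0\preceq\nabla^2F\preceq R$ for a constant matrix $R\succ0$, then
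\begin{equation}\label{coco}
\|\nabla F(y)-\nabla F(z)\|_{R^{-1}}^2\leq2\big(F(y)-F(z)-\nabla F(z)^T(y-z)\big).
\end{equation}
Note also that $\|a\|_{R^{-1}}^2\leq\alpha$ is equivalent to $aa^T\preceq\alpha R$.

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The count of calls per epoch is clear. Replacing $(h,A)$ by $(h(\cdot/\sqrt L),\sqrt LA)$, we may assume $L=1$. We track a trace and a determinant, as in the analysis of BFGS by Powell \cite{Powell} and by Byrd and Nocedal \cite{BN}.

\textbf{Step 1: the updates of $B$.} Suppose $As\neq0$. Adding the two instances of \eqref{coco} for $h$ at $Ap$ and $A(p+s)$, and using strong convexity, we get
\begin{equation}\label{secant}
a(p,p+s)=A^Tw,\qquad\text{where}\quad\|w\|\leq1\quad\text{and}\quad w^TAs\geq\kappa^{-1/2}\|As\|.
\end{equation}
By induction, $B=A^TMA$ for an $m\times m$ matrix $M\succeq0$. Since $A$ is onto, $A^Tw\in\ran B$ if and only if $w\in\ran M$, and then $\|A^Tw\|_{B^+}=\|w\|_{M^+}$. Let $\pdet M$ be the product of the nonzero eigenvalues of $M$, with $\pdet0=1$. There are three types of update.

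(a) \emph{\textsc{Enlarge} is called with $d\notin\ran B$.} Then $0\neq s\in\ran A^T$ and $Bs=0$. So $As$ is nonzero and orthogonal to $\ran M$. We add $2ww^T$ to $M$, with $w$ as in \eqref{secant}. The rank grows by one, the trace grows by at most $2$, and $\pdet M$ is multiplied by $2\dist(w,\ran M)^2\geq2/\kappa$.

(b) \emph{\textsc{Enlarge} is called with $d\in\ran B$.} The call comes from line 6. With $s=-B^+g_i$, convexity and the test in that line give
$$\langle\nabla f(v_i+s)-g_i,s\rangle\geq f(v_i+s)-f(v_i)-g_i^Ts>\tfrac12\|s\|_B^2.$$
(In particular, the secant vector in line 6 is always defined.) The left side equals $(d^Ts)^2\leq\|d\|_{B^+}^2\|s\|_B^2$. Hence $\pdet M$ is multiplied by $1+2\|d\|_{B^+}^2\geq2$. The trace grows by at most $2$.

(c) \emph{Line 9 is executed.} Write $\bar g=A^T\bar w$. The matrix $M$ stays positive semidefinite with the same range, $\pdet M$ is halved, and the trace falls by $\theta/2$, where $\theta=\|\bar w\|^2/\|\bar g\|_{B^+}^2$.

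\textbf{Step 2: an epoch that reaches line 8.} We use Nesterov's estimate functions \cite{Nesterov}. Let $x$ be the point at the start of the epoch. Put $\alpha_i=(i+1)/2$, $\sigma_i=\sum_{j<i}\alpha_j=i(i+1)/4$, and
$$\phi_i(z)=\tfrac12\|z-x\|_B^2+\sum_{j<i}\alpha_j\big(f(v_j)+g_j^T(z-v_j)\big).$$
The point $z_i$ minimizes $\phi_i$. We claim that $\min\phi_i\geq\sigma_if(p_i)$, which is clear for $i=0$. Assume it for $i$. By convexity, $\sigma_{i+1}v_i=\sigma_ip_i+\alpha_iz_i$ and $\alpha_i^2\leq\sigma_{i+1}$,
\begin{align*}
\min\phi_{i+1}&=\min\phi_i+\alpha_i\big(f(v_i)+g_i^T(z_i-v_i)\big)-\tfrac12\alpha_i^2\|g_i\|_{B^+}^2\\
&\geq\sigma_{i+1}\big(f(v_i)-\tfrac12\|g_i\|_{B^+}^2\big)\geq\sigma_{i+1}f(p_{i+1}).
\end{align*}
This proves the claim. Let $l\leq f$ be the average, with weights $\alpha_i/\sigma_K$, of the tangent planes at the $v_i$. Its slope is $\bar g$, and the claim for $i=K$ reads
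$$f(p_K)\leq l(x)-\tfrac12\sigma_K\|\bar g\|_{B^+}^2.$$
Write $\Delta=f(x)-f_*$ and $\Delta'=f(p_K)-f_*$, and let $x_*$ be a minimizer. It follows that
$$\Delta-\Delta'\geq\frac{K^2}{8}\|\bar g\|_{B^+}^2,\qquad\Delta'\leq l(x)-l(x_*)=\bar w^TA(x-x_*)\leq\|\bar w\|\sqrt{2\kappa\Delta}.$$
Thus the gap never increases, and $\bar g=0$ implies $\Delta'=0$. If $\bar g\neq0$, the two inequalities give $K^2\Delta'^2\leq16\kappa\theta\Delta(\Delta-\Delta')\leq16\kappa\theta(\Delta^2-\Delta'^2)$, that is,
\begin{equation}\label{epoch}
\Delta'\leq\Big(1+\frac{K^2}{16\kappa\theta}\Big)^{-1/2}\Delta.
\end{equation}
So an epoch that makes little progress removes a large amount of trace.

\textbf{Step 3: counting.} Suppose that $t\geq1$ epochs have passed without stopping, with $t_a,t_b,t_c$ updates of the three types. Then $1\leq t_a=\operatorname{rank}M\leq m$. By Step 1 and the inequality of arithmetic and geometric means,
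$$(2/\kappa)^{t_a}2^{t_b-t_c}\leq\pdet M\leq2^{t_a}(1+t_b/t_a)^{t_a}.$$
Since $1+u\leq2^{1+u/2}$ for $u\geq0$, we get $t_b\leq2t_c+2\tm$, and hence
\begin{equation}\label{count}
t\leq3t_c+3\tm.
\end{equation}
If $t\geq6\tm$, then $t_c\geq t/6$. As $\tr M\geq0$, the numbers $\theta$ sum to at most $4t$, so at most $t/12$ of them exceed $48$. At least $t/12$ epochs therefore satisfy \eqref{epoch} with $\theta\leq48$, which proves \eqref{rate}.

For the stated $K$ we have $K^2\leq4\kappa$, so $O(\tm+\kappa\ell/K^2)$ epochs suffice. They make $O(K\tm+\kappa\ell/K)=O(\tm+\sqrt{\tm\kappa\ell}+\sqrt\kappa\,\ell)$ calls.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
We may assume $\Delta_0=f(x_0)-f_*>0$. Theorem \ref{thm:alg} covers the third entry of \eqref{Psi}. For finite $\chi$, the restriction of $f$ to $x_0+\ran A^T$ is of class $\cF_{1/(\kappa\chi),1}$. Nesterov's method then has gap at most $2(1-1/\sqrt{\kappa\chi})^i\Delta_0$ after $i$ steps \cite[Section 2.2]{Nesterov}, which covers the first entry. It remains to show $N=O(m(\ell+\ln(m\kappa)))$. We adapt the center-of-gravity method.

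Run Algorithm \ref{alg} with $K=1$ until it first reaches line 8. By \eqref{count}, at most $3\tm$ epochs come before this one, so $\tr M\leq6\tm$. Put $\delta=\frac12\|\nabla f(x_0)\|_{B^+}^2$. By line 6 and strong convexity of $h$,
$$\delta\leq\Delta_0\leq\tfrac\kappa2\|\nabla h(Ax_0)\|^2\leq\kappa\delta\tr M\leq6\tm\kappa\delta.$$
Let $X=\{x:f(x)-f_*\leq e^{-\ell}\Delta_0\}$. On $X$ we have $\|A(x-x_0)\|\leq2\sqrt{2\kappa\Delta_0}\leq\rho$, where $\rho=7\kappa\sqrt{\tm\delta}$ is known to the method.

Now maintain secant vectors $a_i=A^Tw_i$, $1\leq i\leq j$, the map $\pi(x)=(a_i^T(x-x_0))_{i\leq j}$, and a convex body $Z\subset\RR^j$. Initially $j=0$. Query a point $x$ for which $\pi(x)$ is the centroid of $Z$.
\begin{itemize}
\item If $\nabla f(x)=\sum_i\beta_ia_i$, intersect $Z$ with $\{z:\beta^T(z-\pi(x))\leq0\}$.
\item Otherwise let $s$ be the component of $\nabla f(x)$ orthogonal to the $a_i$. Append $a(x,x+s)$ to the list, and replace $Z$ by $Z\times[-\rho,\rho]$.
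\end{itemize}
By convexity and \eqref{secant}, $Z\supset\pi(X)$ as long as no query lies in $X$. Also by \eqref{secant}, each $w_i$ is at distance at least $\kappa^{-1/2}$ from the span of its predecessors. Thus $j\leq m$, and the Gram determinant of the $w_i$ is at least $\kappa^{-j}$. Since $AX$ contains a ball of radius $\rho'=(2e^{-\ell}\Delta_0)^{1/2}$, the volume of $\pi(X)$ is at least $(2\rho'/\sqrt{\kappa m})^j$.

By Gr\"unbaum's theorem \cite{Grunbaum}, a cut through the centroid keeps at most the fraction $1-1/e$ of the volume. After $\nu$ cuts the volume of $Z$ is thus at most $(2\rho)^j(1-1/e)^\nu$. Comparing the volumes gives $\nu=O(m\ln(\rho\sqrt{\kappa m}/\rho'))=O(m(\ell+\ln(m\kappa)))$.
\end{proof}

\subsection{The lower bound}
From now on $n=m$, $x_0=0$ and $\Lambda=\ln(2m)$. Taking $A=H^{1/2}$ shows that a $C^{1,1}$ function $f$ belongs to $\cC(m,\kappa,\chi)$ whenever
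\begin{equation}\label{member}
\kappa^{-1}H\preceq\nabla^2f\preceq H\qquad\text{for a constant matrix $H$ with }\chi^{-1}I\preceq H\preceq I.
\end{equation}
It is enough to construct hard functions up to a positive factor that is fixed in advance. Fix a smooth radial function $\xi:\RR^m\to[0,1]$ that equals $1$ for $\|y\|\leq\frac12$ and $0$ for $\|y\|\geq1$, with $\|\nabla\xi\|,\|\nabla^2\xi\|\leq C_0$ for an absolute constant $C_0\geq1$.

We use the classical quadratic chain \cite{NY,Nesterov}. For $0<\beta\leq1$, define $D\in\RR^{k\times k}$ by $(Dz)_i=z_i-\beta z_{i+1}$, where $z_{k+1}=0$. For $\eta>0$ and a matrix $U=(u_1,\dots,u_k)$ with orthonormal columns, set
\begin{equation}\label{chain}
T=D^TD,\qquad Q=I+U(T-I)U^T,\qquad\bar y=\eta Q^{-1}u_1.
\end{equation}
With $z=U^Ty$ we have $\|y-\bar y\|_Q^2=\|y\|^2+z^T(T-I)z-2\eta z_1+\eta^2(T^{-1})_{11}$. Since $T$ is tridiagonal, the value and gradient of this function at a point orthogonal to $u_j,\dots,u_k$ do not depend on $u_{j+1},\dots,u_k$. An adversary can therefore wait for the $j$th query $y_j$, choose a unit vector
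\begin{equation}\label{resist}
u_j\perp y_1,\dots,y_j,u_1,\dots,u_{j-1},
\end{equation}
and give an answer that remains correct under all later choices of this kind.

We first record two bounds of classical type, for which we claim no novelty.

\begin{lemma}\label{lem:classical}
If $\kappa\geq2$ and $\ell\geq1$, then $N\geq c(\Psi_0+\ell)$, where $\Psi_0=\min\{m,\sqrt{\kappa\chi}\,\ell\}$.
\end{lemma}
\begin{proof}
To show $N\geq c\Psi_0$, we may assume that $\chi<\infty$ and $3N\leq m$. Take $k=2N$, $\eta=1$ and $\beta=(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$. The spectrum of $Q'=Q/(1+\beta)^2$ lies in $[1/(\kappa\chi),1]$. So $f(y)=\frac12\|y-\bar y\|_{Q'}^2$ satisfies \eqref{member}, with $H$ obtained by truncating the eigenvalues of $\kappa Q'$ at $1$. Choose $u_1,\dots,u_N$ by \eqref{resist}, and the remaining $u_i$ orthogonal to all $N$ queries. Then $(DU^Ty_j)_i=0$ for $i>N$, while $(DU^T\bar y)_i=\beta^{i-1}$. Hence $f(y_j)\geq\frac12\beta^{2N}f(0)$ for all $j$. As $\ln(1/\beta)\leq3/\sqrt{\kappa\chi}$, this forces $N\geq\sqrt{\kappa\chi}\,\ell/20$.

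To show $N\geq c\ell$, start from $\frac38\|x-e_1\|^2$ and the open unit ball about $e_1$. Suppose that, after translating and rescaling, the current function is $\frac38\|y\|^2$ on the open unit ball, and that this ball contains no query. Given the next query $y'$, choose $b$ with $\|b\|=b_0:=1/(9C_0)$ and $b^Ty'\leq0$, and subtract $\frac34\xi(y)b^Ty$ before answering. Earlier answers are unchanged, and the Hessian stays between $\frac12I$ and $I$. On the open ball of radius $b_0$ about $b$, which contains no query, the new function is $\frac38\|y-b\|^2$ plus a constant. After $N$ steps, every query has gap at least $b_0^{2N}/4$, and the initial gap is at most $2$. Together with $N\geq1$, this gives $N\geq c\ell$.
\end{proof}

Here is the idea behind the term $\sqrt{m\kappa\ell}$. A chain of length $k\gg\sqrt\kappa$ has curvature below $1/\kappa$ in only a few directions. These can be absorbed into the unknown metric $H$ by adding about $k^2/\kappa$ to $\tr H^{-1}$. We nest about $\ell$ chains at decreasing scales, with a total trace budget of about $m$. This allows $k\approx\sqrt{m\kappa/\ell}$. The difficulty is that each scale must stay smooth in the final metric, which is not yet determined when that scale is built. Lemma \ref{lem:insert} does the nesting, and Lemma \ref{lem:freeze} resolves the difficulty.

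\begin{lemma}\label{lem:insert}
There is an absolute constant $0<c_0<1/4$ with the following property. Let $0<\lambda\leq1$, $r=c_0\lambda^3$ and $\|\bar y\|<r$. Let $F\in C^{1,1}(\RR^m)$ have $F(0)=0$ and $\nabla F(0)=0$, and let both $\nabla^2F$ and a symmetric matrix $Q$ lie between $\lambda I$ and $\lambda^{-1}I$. Then there is a $C^{1,1}$ function $\widetilde F(y)=\Phi(F(y),\|y\|^2,\|y-\bar y\|_Q^2)$, where $\Phi$ is $C^1$ and depends only on $\lambda$, such that:
\begin{enumerate}
\item[(i)] $\widetilde F=F$ for $\|y\|\geq1$, and $\widetilde F-\frac12\|y-\bar y\|_Q^2$ is constant for $\|y\|\leq r$;
\item[(ii)] at almost every point, $\nabla^2\widetilde F\succeq Q$ or $\nabla^2\widetilde F\succeq\frac12\nabla^2F$;
\item[(iii)] if $\nabla^2F\preceq R$ for a constant matrix $R$, then $\nabla^2\widetilde F\preceq6R+Q$;
\item[(iv)] $0\leq\widetilde F-F\leq\lambda/4$ and $\|\nabla\widetilde F-\nabla F\|\leq\lambda/4$.
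\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma=2c_0\lambda^2$, $\tau=\lambda\sigma^2/4$ and $\rho=2\sigma/\sqrt\lambda$. Let $\vartheta(u)=\frac32\tau+(u-\tau)_+^2/(2\tau)$ for $u\leq2\tau$, and $\vartheta(u)=u$ for $u\geq2\tau$. Define
$$\psi(y)=\tfrac12\|y-\bar y\|_Q^2-\tfrac12\big(\|y-\bar y\|_Q-\rho\big)_+^2,\qquad\widetilde F=\vartheta(F)+\xi\psi.$$
The Huber function $\psi$ satisfies $0\preceq\nabla^2\psi\preceq Q$ and $\|\nabla\psi\|\leq\rho/\sqrt\lambda=4c_0\lambda$. On the unit ball, $0\leq\psi\leq8c_0\lambda$. Hence, for small $c_0$,
$$\nabla^2(\xi\psi)=\xi\nabla^2\psi+E,\qquad\|E\|\leq16C_0c_0\lambda\leq\lambda/2.$$
For $\|y\|\leq\sigma$ we have $\xi\psi=\frac12\|y-\bar y\|_Q^2$. For $\|y\|\geq\sigma$ we have $F\geq2\tau$, so $\vartheta(F)=F$. For $\|y\|\leq r$ we have $F\leq\tau$, so $\vartheta(F)$ is constant. Since $\vartheta(F)$ is convex, (i) and (ii) follow.

Where $F\leq2\tau$, \eqref{coco} gives $\nabla F\nabla F^T\preceq4\tau R$. Thus the Hessian of $\vartheta(F)$ is at most $5R$, and $E\preceq R/2$ gives (iii). Finally, $\vartheta(F)-F$ lies in $[0,\frac32\tau]$ and has gradient of norm at most $\sigma/\lambda=2c_0\lambda$. With the bounds on $\psi$, this gives (iv) for small $c_0$.
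\end{proof}

The next lemma keeps finitely many answers and discards the curvature that they do not force. What remains is controlled by a short list of vectors. The convex envelope formula is due to Azagra, Le Gruyer and Mudarra \cite{ALM}. We apply it with an $\ell_p$ norm built from the data. Norms with $p$ of logarithmic size were used for smoothing in lower bounds by Guzm\'an and Nemirovski \cite{GN}.

\begin{lemma}\label{lem:freeze}
Let $q(y)=\frac\mu2\|y\|^2$, and let $M,R$ be constant matrices with $0\prec M\preceq\frac\mu2I$. Let $G\in C^{1,1}(\RR^m)$ satisfy $M\preceq\nabla^2G\preceq R$, $0\leq G-q\leq\mu/4$, $\|\nabla G-\nabla q\|\leq\mu/4$, and $G=q$ for $\|y\|\geq1$. Given at most $m$ points $y_i$, there are a $C^{1,1}$ function $\widehat G$ and a set $\cA$ of at most $m^2$ vectors such that:
\begin{enumerate}
\item[(i)] $\widehat G$ and $G$ have the same value and gradient at each $y_i$, and $\widehat G=q$ for $\|y\|\geq2$;
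\item[(ii)] $aa^T\preceq R$ for all $a\in\cA$;
\item[(iii)] $\|v\|_M^2\leq v^T\nabla^2\widehat G\,v\leq C\big(\mu\|v\|^2+\Lambda\max_{a\in\cA}(a^Tv)^2\big)$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $G^\circ=G-\frac12\|\cdot\|_M^2$ and $q^\circ=q-\frac12\|\cdot\|_M^2$. Let $l_z$ be the tangent plane of the convex function $G^\circ$ at $z$, and let $\delta_{ij}=G^\circ(y_i)-l_{y_j}(y_i)\geq0$. By \eqref{coco},
$$\nabla G^\circ(y_i)-\nabla G^\circ(y_j)=\sqrt{2\delta_{ij}}\,a_{ij}\qquad\text{with }a_{ij}a_{ij}^T\preceq R.$$
Let $\cA=\{a_{ij}\}$ and $p=2+2\ln m$. Define
\begin{gather*}
\omega(v)=\mu\|v\|^2+\tfrac12\Big(\sum_{a\in\cA}|a^Tv|^p\Big)^{2/p},\\
V_0(y)=q^\circ(y)+\tfrac\mu4\xi(y/2),\qquad V_i(y)=l_{y_i}(y)+\omega(y-y_i)\quad(i\geq1).
\end{gather*}
Let $\Gamma$ be the convex envelope of $V=\min_{i\geq0}V_i$, and put $\widehat G=\Gamma+\frac12\|\cdot\|_M^2$.

We claim that $l_z\leq V$ whenever $z$ is one of the $y_j$ or $\|z\|\geq2$. First, $l_z\leq G^\circ\leq V_0$. Now let $i\geq1$ and $v=y-y_i$. Then
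$$V_i(y)-l_{y_j}(y)\geq\delta_{ij}+\sqrt{2\delta_{ij}}\,a_{ij}^Tv+\tfrac12(a_{ij}^Tv)^2\geq0.$$
For $\|z\|\geq2$, put $d_i=\nabla G(y_i)-\nabla q(y_i)$. Since $\frac\mu2I\preceq\nabla^2q^\circ\preceq\mu I$ and $G\geq q$, we have $l_z(y)\leq q^\circ(y)-\frac\mu4\|y-z\|^2$ and $V_i(y)\geq q^\circ(y)+d_i^Tv+\frac\mu2\|v\|^2$. Therefore
$$V_i(y)-l_z(y)\geq\frac\mu4\big(\|v\|^2+\|y-z\|^2\big)-\frac{\|d_i\|^2}\mu\geq\frac\mu8\|z-y_i\|^2-\frac{\|d_i\|^2}\mu.$$
If $\|y_i\|\geq1$, then $d_i=0$. Otherwise the right side is at least $\mu/8-\mu/16$. This proves the claim. For each such $z$ we thus have $l_z\leq\Gamma\leq V$, with equality throughout at $z$.

Recall that $\|y+v\|_p^2+\|y-v\|_p^2\leq2\|y\|_p^2+2(p-1)\|v\|_p^2$ for $p\geq2$ \cite{BCL}. As $|\cA|^{2/p}\leq e^2$, every $V_i$ satisfies
$$V_i(y+v)+V_i(y-v)-2V_i(y)\leq C\big(\mu\|v\|^2+\Lambda\max_{a\in\cA}(a^Tv)^2\big).$$
This inequality passes to $V$, by choosing an index that is active at $y$. It also passes to $\Gamma$: the value $\Gamma(y)$ is the infimum of $\sum_\nu\alpha_\nu V(z_\nu)$ over convex combinations $y=\sum_\nu\alpha_\nu z_\nu$, and we may shift all $z_\nu$ by $\pm v$. A finite convex function whose second differences are uniformly $O(\|v\|^2)$ is $C^{1,1}$. Now (iii) follows, and so does (i), because $l_z$ supports $\Gamma$ at $z$.
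\end{proof}

\begin{proposition}\label{prop}
There is an absolute constant $C_1\geq48$ with the following property. Let $k,S$ be positive integers and let $\gamma$ be real, with
$$1\leq\gamma\leq k\leq m/8,\qquad\kappa\geq C_1\Lambda k^2/\gamma,\qquad\ell\geq C_1\Lambda S.$$
If $\gamma>1$, assume also that $11\gamma\leq\chi$ and $48\Lambda S\gamma\leq m$. Then $N(m,\kappa,\chi,\ell)>Sk$.
\end{proposition}
\begin{proof}
Fix a method, and extend it arbitrarily so that it makes a next query after any sequence of answers. We answer its queries in $S$ phases of $k$ queries each. Put $\mu=\gamma/k^2$, so that $\mu\leq\mu\gamma\leq1$, and let $q(y)=\frac\mu2\|y\|^2$. Let $\lambda=1/(C_2m^2)$ with $C_2$ a large absolute constant, $r=c_0\lambda^3$, and $\eta=r/(2k^2)$.

\textbf{Step 1: one phase, in local coordinates.} Use the chain \eqref{chain} with $\beta=1$. Then $(T^{-1})_{ij}=k+1-\max\{i,j\}$, so
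$$\tr T^{-1}\leq k^2,\qquad k^{-2}I\preceq Q\preceq4I,\qquad\|\bar y\|\leq r/2,\qquad u_k^T\bar y=\eta.$$
Let $G$ be the function given by Lemma \ref{lem:insert} for $F=q$ and these $Q,\bar y$. It depends on $U$ only through $\|y-\bar y\|_Q^2$. So we can answer $k$ queries $y_1,\dots,y_k$ according to $G$, choosing the $u_j$ subject to \eqref{resist}. Afterwards $u_k^Ty_j=0$, and hence $\|y_j-\bar y\|\geq\eta$, for all $j$.

Put $P=\mu UT^{-1}U^T$ if $\gamma>1$, and $P=0$ if $\gamma=1$. Let $J=(I+P)^{-1}$, which will be the new metric. In both cases $\|P\|\leq\tr P\leq\gamma$ and $\mu Q^{-1}\preceq I+P\preceq5Q^{-1}$. Consequently
$$\mu J\preceq Q\preceq5J,\qquad\tfrac\mu2I\preceq\tfrac1{2\gamma}I\preceq J\preceq I.$$
Lemma \ref{lem:insert} now gives $\frac\mu2J\preceq\nabla^2G\preceq6\mu I+Q\preceq17J$. Since $\lambda\leq\mu$, Lemma \ref{lem:freeze} applies with $M=\frac\mu2J$, $R=17J$ and the points $y_1,\dots,y_k,\bar y$. It yields a set $\cA$ and a function $\widehat G$ that gives the same answers as $G$ and has minimizer $\bar y$.

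If $C_2$ is large enough, both $\nabla^2\widehat G$ and $\mu J$ lie between $\lambda I$ and $\lambda^{-1}I$. Apply Lemma \ref{lem:insert} again, to the function $\eta^{-2}(\widehat G(\bar y+\eta\,\cdot)-\widehat G(\bar y))$, the matrix $\mu J$ and the center $0$, and undo the rescaling. We obtain a function $G^*$ that equals $\widehat G$ for $\|y-\bar y\|\geq\eta$, and equals $\frac\mu2\|y-\bar y\|_J^2$ plus a constant for $\|y-\bar y\|\leq\eta r$. In particular, $G^*$ gives the same $k$ answers and equals $q$ for $\|y\|\geq2$. Moreover,
\begin{equation}\label{Gstar}
\tfrac\mu4J\preceq\nabla^2G^*\preceq6R+\mu J\qquad\text{for every constant matrix $R$ with }\nabla^2\widehat G\preceq R.
\end{equation}

\textbf{Step 2: nesting the phases.} Let $s_t=(\eta r/(4k))^t$. We construct functions $f_t\in C^{1,1}(\RR^m)$, points $\bar x_t$ and matrices $H_t\succ0$ such that, with $\mathcal E_t=\{x:\|x-\bar x_t\|_{H_t}\leq2s_t\}$:
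\begin{itemize}
\item $f_t$ agrees with all answers of the first $t$ phases;
\item $\mathcal E_t$ contains none of the queries of these phases;
\item $f_t(x)=f_t(\bar x_t)+\frac\mu2\|x-\bar x_t\|_{H_t}^2$ on $\mathcal E_t$.
\end{itemize}
Start with $H_0=I$, $\bar x_0=3e_1$ and $f_0(x)=q(x-\bar x_0)$.

In phase $t$, use the coordinates $y=H_{t-1}^{1/2}(x-\bar x_{t-1})/s_{t-1}$. Subtract $f_{t-1}(\bar x_{t-1})$ from function values and divide them by $s_{t-1}^2$. Then $\mathcal E_{t-1}$ becomes the ball $\|y\|\leq2$, on which $f_{t-1}$ becomes $q$. Carry out Step 1, answering according to $G$ inside this ball and according to $f_{t-1}$ outside it. Obtain $f_t$ by replacing $f_{t-1}$ with $G^*$ on the ball. Let $\bar x_t$ be the point with coordinates $\bar y$, and put
$$H_t=H_{t-1}^{1/2}JH_{t-1}^{1/2}\preceq H_{t-1}.$$
Since $J\succeq I/(2k)$, the ellipsoid $\mathcal E_t$ lies in $\{\|y-\bar y\|\leq\eta r\}$. So the three properties persist.

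Let $\cA_t=H_{t-1}^{1/2}\cA$ be the set of Step 1 in the original coordinates, and let $W_t=H_t^{-1}$. Then $a^TW_ta\leq17$ for all $a\in\cA_t$.

\textbf{Step 3: choosing the chains.} We show that the vectors $u_j$ can be chosen so that
\begin{equation}\label{good}
I\preceq W_S\preceq\min\{\chi,11\gamma\}I,\qquad a^TW_Sa\leq17e\quad\text{for all }a\in\cA_1\cup\dots\cup\cA_S.
\end{equation}
If $\gamma=1$, then $W_t=I$ for all $t$, and any choice works. Let $\gamma>1$.

In phase $t$, let $Y_t$ be the span of orthonormal eigenvectors of $W_{t-1}$ for its $\lceil m/2\rceil$ smallest eigenvalues. The vectors in $Y_t$ that satisfy \eqref{resist} form a subspace of dimension $d\geq m/2-2k\geq m/4$. Fix an orthonormal basis of this subspace, and give $u_j$ the coordinates $\pm d^{-1/2}$, with independent fair signs. The whole construction now depends on finitely many random signs.

Condition on the history before phase $t$, and fix a nonzero $b\in\RR^m$ and a unit vector $v\in\RR^k$. Using $\cosh u\leq e^{u^2/2}$ and conditioning successively on $u_1,\dots,u_{k-1}$, we get
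$$\mathbb E\exp(\alpha\,b^TUv)\leq\exp(2\alpha^2\|b\|^2/m)\qquad\text{for all }\alpha\in\RR.$$
By Chernoff's bound, $(b^TUv)^2\leq48\Lambda\|b\|^2/m$ except with probability at most $2(2m)^{-6}$. Apply this to an orthonormal eigenbasis of $T$. Except with probability at most $2k(2m)^{-6}$,
$$b^TPb\leq\frac{48\Lambda\tr P}{m}\|b\|^2\leq\frac{\|b\|^2}S.$$
Since $W_t=W_{t-1}^{1/2}(I+P)W_{t-1}^{1/2}$, the choice $b=W_{t-1}^{1/2}a$ turns this into
\begin{equation}\label{growth}
a^TW_ta\leq(1+1/S)\,a^TW_{t-1}a.
\end{equation}
We require \eqref{growth} for the $m$ coordinate vectors and for all $a\in\cA_1\cup\dots\cup\cA_{t-1}$. These vectors are determined before phase $t$, and there are at most $2m^3$ of them because $S\leq m$. The total probability of failure over all phases is at most $4m^5(2m)^{-6}<1$. Fix an outcome without failure.

The second part of \eqref{good} now holds, and $\tr W_t\leq em$ for all $t$. The latter shows that the eigenvalues of $W_{t-1}$ on $Y_t$ are at most $2e$. As $\ran P\subset Y_t$, the matrix $W_t$ preserves $Y_t$ and agrees with $W_{t-1}$ on $Y_t^\perp$. On $Y_t$ its norm is at most $2e(1+\gamma)\leq11\gamma$. The first part of \eqref{good} follows by induction.

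\textbf{Step 4: the final function.} Let $H=H_S$. By \eqref{good} and $\mu\gamma\leq1$,
$$\mu H_t\preceq\mu I\preceq11H,\qquad aa^T\preceq17eH\quad(a\in\cA_t)$$
for all $t$. By Lemma \ref{lem:freeze}(iii), the function $\widehat G$ of each phase therefore has Hessian at most $C\Lambda H$ in the original coordinates. Almost everywhere, the Hessian of $f_S$ is either $\mu I$ or that of the function $G^*$ of some phase. So \eqref{Gstar} and $H_t\succeq H$ give
$$\tfrac\mu4H\preceq\nabla^2f_S\preceq C_3\Lambda H$$
for an absolute constant $C_3$. By \eqref{member}, $f_S/(C_3\Lambda)\in\cC(m,\kappa,\chi)$ if $C_1\geq4C_3$.

Run on $f_S$, the method makes exactly the $Sk$ queries above. They lie outside $\mathcal E_S$, so by convexity their gaps are at least $2\mu s_S^2$. The minimizer $\bar x_S$ lies in $\mathcal E_0$, so $\|\bar x_S-x_0\|\leq5$ and the initial gap is at most $13C_3\Lambda$. Since $m\geq8$, the ratio of the two is at least $m^{-CS}$. This exceeds $e^{-\ell}$ if $C_1$ is large enough.
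\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Put $\kappa'=\kappa/(C_1\Lambda)$ and $S=\lfloor\ell/(C_1\Lambda)\rfloor$. Lemma \ref{lem:classical} suffices in each of the following cases.
\begin{itemize}
\item If $m<8$, then $\Psi\leq8\ell$.
\item If $S=0$, then $m\ell\leq C_1\Lambda m$, so $\Psi\leq C\Lambda\Psi_0$.
\item If $\kappa'<1$, the third entry of \eqref{Psi} is at most $C\sqrt\Lambda(m+\ell)$, so $\Psi\leq C\sqrt\Lambda(\Psi_0+\ell)$.
\item If $\kappa\ell\leq\Lambda m$, the third entry is at most $C\Lambda m$, so $\Psi\leq C\Lambda\Psi_0$.
\end{itemize}
Assume that none of these holds, and set
$$\gamma=\max\Big\{1,\ \min\Big\{\frac\chi{11},\frac m{48\Lambda S},\frac{\kappa'}4\Big\}\Big\},\qquad k=\big\lfloor\min\{m/8,\sqrt{\kappa'\gamma}\}\big\rfloor\geq1.$$
If $\gamma>1$, then both $m/8$ and $\sqrt{\kappa'\gamma}$ are at least $2\gamma$. Hence $\gamma\leq k$ in all cases, and Proposition \ref{prop} applies. We have $m/(48\Lambda S)\geq m/\ell$ and $\kappa'\geq m/(C_1\ell)$, so $\gamma\geq c\min\{\chi,1+m/\ell\}$. Therefore
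$$N>Sk\geq\frac{c\,\ell}\Lambda\min\Big\{m,\sqrt{\frac{\kappa\gamma}\Lambda}\Big\}\geq\frac c{\Lambda^{3/2}}\min\Big\{m\ell,\ \sqrt{\kappa\chi}\,\ell,\ \sqrt{\kappa\ell(m+\ell)}\Big\}.$$
Finally, $m\leq\kappa\ell$ shows that the third entry of \eqref{Psi} is at most $3\sqrt{\kappa\ell(m+\ell)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The assumptions give $\sqrt{\kappa\chi}\,\ell\leq\sqrt{m\kappa\ell}$ and $\sqrt{\kappa\chi}\,\ell\leq m\ell$. So $\Psi=\sqrt{\kappa\chi}\,\ell$, and Nesterov's method makes $O(\Psi)$ calls. The displayed parameters satisfy the assumptions, with $\Psi=m^{4/3}$. Both claims now follow from Theorem \ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.
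\bibitem{BCL} K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
\bibitem{BHG} N. Bousselmi, J. M. Hendrickx, and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. arXiv:2302.08781, 2023.
\bibitem{BN} R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26, 1989.
\bibitem{KGT} E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. arXiv:1606.09365, 2016.
\bibitem{DT} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.
\bibitem{GCYU} W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. arXiv preprint, 2024.
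\bibitem{Grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{JM} R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212, 2023.
\bibitem{JJM} Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267, 2024.
\bibitem{KPSH} F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In \emph{NeurIPS}, 2023.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
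\bibitem{Powell} M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, 1976.
\bibitem{Salim} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. arXiv:2102.11079, 2021.
\bibitem{Zhang} H. Zhang. On the linear convergence of the Cauchy algorithm for a class of restricted strongly convex functions. arXiv preprint, November 2016.
\end{thebibliography}

\end{document}
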